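# Where the Gaussian Benchmark Ends in High-Dimensional Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global tests for high-dimensional data are studied under moment or mixing conditions, and their power is compared with the Gaussian model of the same covariance. This paper determines when that benchmark can be reached for every set of alternatives. If only the covariance is controlled, the threshold is $p=n^{2+o(1)}$. Below it, U-statistics detect whatever a Gaussian test detects, with $1+o(1)$ times the sample size. Above it, there are alternatives that polynomially fewer Gaussian observations would reveal, but against which every valid test is asymptotically powerless. For superpolynomial $p$ the worst-case loss in sample size is $p^{1/2+o(1)}$. Matching any fixed number of Gaussian moments still permits failure in polynomial dimension. Under exponential $\beta$-mixing, in contrast, the benchmark holds if and only if $\log p=o(n)$. For mean estimation in a general norm, the threshold for the Gaussian rate is $p=n^{1+o(1)}$. The lower bounds use low-degree polynomials over finite fields.

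## 1. Introduction

**Motivation.** Many global hypotheses have the form $H_0:\theta=0$, where $\theta\in\mathbb R^p$ collects means, covariances or scores, and $p$ is much larger than the sample size $n$. He, Xu, Wu and Pan [11] test such hypotheses with unbiased U-statistics $\mathcal U(a)$ of the power sums $\sum_j\theta_j^a$. Their limit theory for fixed orders needs no relation between $n$ and $p$. In their main example it holds under either of two dependence conditions: exponential mixing, or a Gaussian-like pattern of the moments up to order eight [11, Conditions 2.2 and 2.2\*].

This suggests a general principle. As long as $\log p=o(n)$, non-Gaussian data should be as informative as Gaussian data with the same covariance, whatever the alternative. If so, every detection boundary found in the Gaussian sequence model [9, 13] could be attained without normality, and it would not matter which dependence condition is assumed.

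We show that the principle is true under mixing and false under moment conditions. Under moment conditions it fails when $p$ is only a power of $n$, and it fails for all tests.

**A Family of Least Favourable Distributions.** The following examples describe the construction.

*Example 1 (mean testing).* Index the coordinates by the points $z$ of a vector space over a finite field. Let $\theta$ be a polynomial-phase signal, $\theta(z)\propto\chi(f(z))$, where $f$ is a polynomial of low degree and $\chi$ is a $\pm1$ character. One observation shows the rescaled entries of $\theta$ on a random affine subspace with $K$ points.

These points are pairwise independent. Hence the covariance is bounded by the identity while $|\theta|^2=K$, and a Gaussian observation with this mean has Kullback–Leibler divergence $K/2$ from the null. Our observation, however, is determined by the restriction of $f$ to the subspace, which has far fewer than $K$ coefficients.

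Under the null, we add a fresh random affine function to $f$ in each observation, which makes the mean zero. With high probability the $n$ perturbations can be absorbed into a single polynomial, so the sample cannot reveal them.

*Example 2 (covariance testing).* Replace the subspace by a level set of a random polynomial map, and fill the remaining coordinates with suitable noise. The data then match any prescribed number of Gaussian moments. A random amplitude turns the mean into a spike of the covariance matrix.

*Example 3 (mean estimation).* Two polynomials that agree on the $n$ sampled subspaces give the same data. This limits estimation in the norm generated by the signals.

**Related Literature.** Moment conditions of the kind considered here go back to Bai and Saranadasa [2] and Chen and Qin [6]. Kock and Preinerstorfer [15] compare norm-based tests in the sequence model. Shu and Zhu [20] calibrate U-statistics of growing order under strong dependence. Delaigle, Hall and Jin [7] and Chen, Guo and Qiu [5] find that certain thresholding tests lose power when $p$ is a large power of $n$. These results concern particular tests and do not say whether the loss can be avoided.

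For mean estimation in a general norm, the upper bounds in [17, 8] involve a Rademacher sum of the observations, while the lower bound in [8] involves the Gaussian width. Bartl and Mendelson [3] obtain Gaussian-width bounds under additional moment assumptions. The closest lower bound is that of Aden-Ali et al. [1], who determine the minimax risk in all $\ell_q$ norms under identity covariance. That risk departs from the Gaussian rate only for $n\lesssim\log p$. We know of no earlier separation in polynomial dimension.

Several ingredients are borrowed.

- The upper bounds for testing use the classical correspondence between symmetric statistics, Poisson processes and Wiener chaos [10]. Zhou, Li and Zhang [22] combine Taylor expansions with U-statistics to estimate functionals under weak moment conditions.
- Restricting a polynomial to a random subspace is the local correction procedure for Reed–Muller codes [4]. Limited independence from random polynomials goes back to Joffe [14].
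- Lemma A.3 is a version of the closure bounds in [12, 18].

**Our Contributions.** The results are summarized below, with $\varepsilon,c>0$ arbitrary.

| Problem and assumption | Gaussian benchmark holds | It fails |
|---|---|---|
| Testing, bounded covariance | $p=o(n^2)$ | $p\ge n^{2+\varepsilon}$ |
| Testing, $w$ Gaussian moments | $p=o(n^2)$ | $p\ge n^{4w^2}$ |
| Testing, exponential $\beta$-mixing | $\log p=o(n)$ | $\log p\ge cn$ |
| Estimation in any norm, bounded covariance | $p=O(n)$ | $p\ge n^{1+\varepsilon}$ |

The main contribution is the three lower bounds in polynomial dimension, each with a polynomial loss. The upper bounds show that the exponents $2$ and $1$ in the first and last rows are sharp.

Section 2 treats mean testing, and Section 3 treats covariance testing and estimation. Section 4 lists what remains open. All proofs are in the Supplement.

## 2. Motivating Example: One-Sample Mean Testing

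Let $\mathbf x_1,\dots,\mathbf x_n$ be i.i.d. copies of $\mathbf x\in\mathbb R^p$, with law $P$ and mean $\theta=\theta(P)$. For an arbitrary set $\Theta\subset\mathbb R^p$, we test
$$H_0:\theta=0\qquad\text{against}\qquad H_A:\theta\in\Theta .$$
We write $|\cdot|$ for the Euclidean norm of a vector and for the size of a set. Limits are taken along a sequence with $n,p\to\infty$, and $\Theta$ may change along it.

**Condition 2.1** (Covariance assumption). $\operatorname{cov}(\mathbf x)\preceq I_p$.

**Condition 2.2** (Moment assumption). For a fixed even $w\ge2$, any $w$ coordinates of $\mathbf x-\theta$ are independent, and each has the first $w$ moments of $\mathcal N(0,1)$.

**Condition 2.3** (Dependence assumption). Condition 2.1 holds. Moreover, for fixed $C_0>0$ and $\delta\in(0,1)$, and all $j,s\ge1$, the joint law of $(x_1,\dots,x_j)$ and $(x_{j+s},\dots,x_p)$ is within total variation distance $C_0\delta^s$ of the product of its two marginals.

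Call the three classes $\mathcal P_{\rm cov}$, $\mathcal P_w$ and $\mathcal P_{\rm mix}$. Each contains every $\mathcal N(\theta,I_p)$. Any known positive definite bound on the covariance reduces to Condition 2.1 by a linear change of variables. Under Condition 2.2, all mixed moments of order at most $w$ equal those of $\mathcal N(\theta,I_p)$. For $w=8$ this is a special case of the models in [2, 6].

For a class $\mathcal P$, the minimax risk over all randomized tests $\psi$ is
$$R(n,\Theta;\mathcal P)=\inf_\psi\Big\{\sup_{P\in\mathcal P:\,\theta(P)=0}\mathrm E\psi+\sup_{P\in\mathcal P:\,\theta(P)\in\Theta}\mathrm E(1-\psi)\Big\}.$$
Let $R_G(t,\Theta)$ be the same quantity for one observation $Y\sim\mathcal N(\theta,I_p/t)$. For integer $t$ this is the risk with $t$ Gaussian observations. It is nonincreasing in $t>0$.

**Criterion 1.** *The Gaussian benchmark holds for $\mathcal P$* if, for every $\varepsilon\in(0,1)$ and every sequence of sets $\Theta$, $R_G((1-\varepsilon)n,\Theta)\to0$ implies $R(n,\Theta;\mathcal P)\to0$.

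### 2.1. U-Statistics below the Threshold

Let $\phi$ be a Gaussian test with power function $G(\theta)=\mathrm E\phi(Y)$. Write $P^N_a=N!/(N-a)!$. The construction of [11], applied to the $a$th Taylor term of $G$ and the first $N$ observations, gives
$$\mathcal U_{G,N}(a)=\frac1{a!\,P^N_a}\sum_{1\le i_1\ne\dots\ne i_a\le N}\nabla^aG(0)[\mathbf x_{i_1},\dots,\mathbf x_{i_a}].$$
We draw $N\sim\mathrm{Poisson}(\lambda)$, with $\lambda$ below $n$, and combine all orders:
$$T=\sum_{a=0}^N\lambda^{-a}P^N_a\;\mathcal U_{G,N}(a).\tag{2.1}$$
The statistic $T$ handles alternatives of small norm. Those of large norm are handled by the sum-of-squares statistic $\mathcal U(2)=(P^n_2)^{-1}\sum_{i\ne j}\langle\mathbf x_i,\mathbf x_j\rangle$.

**Theorem 2.1.** *Let $n\ge2$, $A\ge1$ and $t(1+A\sqrt p/n)\le n-n^{2/3}$. Then for every $\Theta$,*
$$R(n,\Theta;\mathcal P_{\rm cov})\le2R_G(t,\Theta)+48/A+2n^{-1/3}.$$

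Letting $A\to\infty$ slowly, we see that consistency carries over from the Gaussian model whenever
$$t\le(1-\varepsilon)n\qquad\text{and}\qquad t=o(n^2/\sqrt p).\tag{2.2}$$

**Remark 2.1.** The second restriction in (2.2) has an informal explanation. The Gaussian likelihood ratio at $\theta$ behaves like a polynomial of degree $t|\theta|^2$. The statistic $\mathcal U(2)$ leaves only alternatives with $|\theta|^2\lesssim\sqrt p/n$. Since a U-statistic has order at most $n$, the method needs $t\sqrt p/n\lesssim n$.

### 2.2. Power Analysis

The main theorem shows that no other method moves the threshold $p=n^{2+o(1)}$.

**Theorem 2.2.**

*(i) Suppose that $\log n/\log p\to\alpha\in[0,1/2)$, and put*
$$e(\alpha)=\tfrac12-\sqrt{\alpha(1-\alpha)}>0 .$$
*For every $\eta>0$ there are finite sets $\Theta$ such that*
$$R_G\big(n\,p^{-e(\alpha)+\eta},\Theta\big)\to0\qquad\text{and}\qquad R(n,\Theta;\mathcal P_{\rm cov})\to1 .$$

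*(ii) There is an absolute constant $C$ such that, if $n\le\sqrt p\,\exp\{-C\sqrt{\log p\,\log\log p}\}$, then there are finite sets $\Theta$ with $R_G(n/\log p,\Theta)\to0$ and $R(n,\Theta;\mathcal P_{\rm cov})\to1$.*

A risk tending to one means that the worst-case power of every test is asymptotically no larger than its level.

**Corollary 2.1.** *The Gaussian benchmark holds for $\mathcal P_{\rm cov}$ if $p=o(n^2)$. It fails if $p\ge n^{2+\varepsilon}$ for some $\varepsilon>0$.*

**Remark 2.2.** For $n=p^{\alpha+o(1)}$ with $\alpha\le1/2$, the worst-case loss in sample size lies between $p^{e(\alpha)+o(1)}$ and $p^{1/2-\alpha+o(1)}$. The exponents agree at $\alpha=1/2$ and at $\alpha=0$.

At $\alpha=0$ the proof gives an undetectable set with $\log|\Theta|\le p^\eta$, all of whose elements have $|\theta|^2\ge p^{1/2-\eta}$. A Gaussian maximum-type test detects a set of this size once $|\theta|^2\gg p^\eta/n$. The statistic $\mathcal U(2)$ ignores $\Theta$ and needs $|\theta|^2\gg\sqrt p/n$. Thus knowledge of this small set gives almost no advantage over $\mathcal U(2)$.

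### 2.3. Moment Conditions versus Mixing Conditions

The distributions behind Theorem 2.2 have heavy-tailed coordinates. The failure persists when many moments are exactly Gaussian.

**Theorem 2.3.** *Fix an even $w\ge2$.*

*(i) If $p\ge n^{4w^2}$, there are finite sets $\Theta$ with $R_G(1,\Theta)\to0$ and $R(n,\Theta;\mathcal P_w)\to1$.*

*(ii) If $n=p^{o(1)}$, then for every $\eta>0$ there are finite sets $\Theta$ with $R_G(p^{-1/w+\eta},\Theta)\to0$ and $R(n,\Theta;\mathcal P_w)\to1$.*

In (i), a single Gaussian vector gives a consistent test, while $n$ vectors with the same moments up to order $w$ give no power. Mixing rules this out.

**Theorem 2.4.**

*(i) If $\log p=o(n)$, then for every $\varepsilon\in(0,1)$, uniformly in $\Theta$,*
$$R(n,\Theta;\mathcal P_{\rm mix})\le2R_G((1-\varepsilon)n,\Theta)+o(1).$$

*(ii) If $\log p\ge cn$ for some $c>0$, there are $\varepsilon>0$ and sets $\Theta$ with $R_G((1-\varepsilon)n,\Theta)\to0$ and $R(n,\Theta;\mathcal P_{\rm mix})\to1$.*

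*Hence the Gaussian benchmark holds for $\mathcal P_{\rm mix}$ if and only if $\log p=o(n)$.*

Moment and mixing conditions lead to the same theory for U-statistics of fixed order. For optimal tests, the first guarantees the benchmark only in polynomial dimension, and the second guarantees it in every subexponential dimension.

## 3. Other High-Dimensional Examples

### 3.1. Covariance Testing

Consider centred data and the problem
$$H_0:\Sigma=I_p\qquad\text{against}\qquad H_A:\Sigma\in\{I_p+\theta\theta^\top:\theta\in\Theta\}.\tag{3.1}$$

**Theorem 3.1.** *Fix an even $w\ge2$ and let $p\ge n^{4w^2}$. There are finite sets $\Theta$ for which both of the following hold.*

*(i) With one observation from $\mathcal N(0,\Sigma)$, the minimax risk for (3.1) tends to $0$.*

*(ii) With $n$ observations from an unknown law whose mixed moments up to order $w$ equal those of $\mathcal N(0,\Sigma)$, the minimax risk tends to $1$.*

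For $w=8$ these laws satisfy the moment conditions of [11] under both hypotheses, namely Conditions 2.1, 2.2\* and A.1 of that paper.

### 3.2. Mean Estimation in General Norms

For a norm $\|\cdot\|$ on $\mathbb R^p$, let $\omega=\mathrm E\|Z\|$ with $Z\sim\mathcal N(0,I_p)$. Define
$$\Delta_n(\mathcal P)=\inf\Big\{\Delta:\ \text{some estimator satisfies }\sup_{P\in\mathcal P}\Pr(\|\hat\theta-\theta\|>\Delta)\le\tfrac14\Big\}.$$
For Gaussian data, the sample mean achieves $\Delta=4\omega/\sqrt n$.

**Theorem 3.2.**

*(i) For an absolute constant $C$ and every norm, $\Delta_n(\mathcal P_{\rm cov})\le C(1+\sqrt{p/n})\,\omega/\sqrt n$.*

*(ii) Suppose that $\log n/\log p\to\alpha\in[0,1)$ and let $\eta>0$. There are norms for which, for large $p$,*
$$\Delta_n(\mathcal P_{\rm cov})\ge p^{(1-\sqrt\alpha)^2/2-\eta}\;\omega/\sqrt n .$$

*(iii) Fix $w\ge2$, and let $\mathcal P^*_w$ be the class in which any $w$ coordinates of $\mathbf x-\theta$ are i.i.d. $\mathcal N(0,1)$. If $p\ge n^{6+\varepsilon}$, there are $c>0$ and norms with $\Delta_n(\mathcal P_w^*)\ge p^c\,\omega/\sqrt n$ for large $p$. If $n=p^{o(1)}$, any $c<1/2$ is possible.*

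Thus a covariance bound guarantees the Gaussian rate in all norms only when $n\ge p^{1-o(1)}$. For $\ell_q$ norms, $n\gtrsim\log p$ is enough [1].

## 4. Discussion

Several questions remain open. For $0<\alpha<1/2$ the exact exponent of the loss is not determined, and there is a similar gap in Theorem 3.2. Between $p\asymp n^2$ and the range of Theorem 2.2(ii) there is a window of width $p^{o(1)}$. For $w>2$ we know only that the threshold lies between $n^2$ and $n^{4w^2}$. Theorem 2.4 assumes $\beta$-mixing in a known order of the coordinates, which is stronger than the $\alpha$-mixing of [11].

The hard alternatives are algebraic. They refute a general principle, but they do not show a loss against the classical sparse or $\ell_q$ alternatives. A geometric description of the sets $\Theta$ that keep the benchmark beyond $p=n^2$ would be valuable. Finally, the tests in the upper bounds need a known covariance bound, and they need not be computationally efficient.

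# Supplement

## A. Proofs and Supplementary Results

Throughout, $q$ is a power of $2$ and $\mathbb F$ is the field with $q$ elements. We fix a nontrivial additive character $\chi:\mathbb F\to\{\pm1\}$. It satisfies $\chi(a+b)=\chi(a)\chi(b)$ and maps a uniform element to a fair sign.

The lower bounds index $q^m\le p$ coordinates by $z\in\mathbb F^m$. Any remaining coordinates are independent $\mathcal N(0,1)$ variables under all hypotheses. We use three standard facts.

**(F1)** A uniformly random polynomial on $\mathbb F^m$ of total degree at most $w-1$ takes independent uniform values at any $w$ distinct points. Indeed, a product of $w-1$ affine functions separates one point from the others, so the evaluation map is onto.

**(F2)** A nonzero polynomial of total degree at most $D$ vanishes on at most a fraction $D/q$ of $\mathbb F^m$ [19].

**(F3)** The minimax testing risk is at least one minus the total variation distance between any mixture of null laws of the sample and any mixture of alternative laws.

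### A.1. Proof of Theorem 2.1

The first lemma allows independent blocks, which are needed in Section A.4. With one block and $\theta_0=0$, its test is a function of (2.1).

**Lemma A.1.** *Split the coordinates into $B$ blocks, writing $\mathbf x=(\mathbf x^1,\dots,\mathbf x^B)$. Fix $\theta_0\in\mathbb R^p$, numbers $t,\rho>0$ and a test $\phi:\mathbb R^p\to[0,1]$. Put*
$$\lambda=(1+\rho^2)t,\qquad \xi=B\Pr\{\mathrm{Poisson}(\lambda)>n\}.$$
*There is a randomized test $\psi$ of $n$ observations with the following property. If $P\in\mathcal P_{\rm cov}$ has independent blocks and $|\theta^b-\theta_0^b|\le\rho$ for every $b$, then, with $Y\sim\mathcal N(\theta,I_p/t)$,*
$$\mathrm E\psi\le2\mathrm E\phi(Y)+\xi,\qquad\mathrm E(1-\psi)\le2\mathrm E\{1-\phi(Y)\}+\xi .$$

*Proof.* See Section B.1.

Take a Gaussian test $\phi$ with size $\alpha_0$ and maximal type II error $\alpha_1$ over $\Theta$. Apply Lemma A.1 with $B=1$, $\theta_0=0$ and $\rho^2=A\sqrt p/n$. Since $\lambda\le n-n^{2/3}$, Chebyshev's inequality gives $\xi\le n^{-1/3}$.

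Reject if $\psi$ rejects or if $\mathcal U(2)>\rho^2/2$. With $\Sigma=\operatorname{cov}(\mathbf x)$, we have $\mathrm E\,\mathcal U(2)=|\theta|^2$ and
$$\operatorname{var}\mathcal U(2)=\frac{4\theta^\top\Sigma\theta}n+\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}\le\frac{4|\theta|^2}n+\frac{4p}{n^2}.$$
So the size is at most $2\alpha_0+n^{-1/3}+16/A^2$.

If $\theta\in\Theta$ and $|\theta|\le\rho$, the type II error is at most $2\alpha_1+n^{-1/3}$. If $|\theta|>\rho$, it is at most
$$\Pr\{\mathcal U(2)\le|\theta|^2/2\}\le\frac{16}{n\rho^2}+\frac{16p}{n^2\rho^4}\le\frac{32}A .$$
Add the errors and take the infimum over $\phi$. ∎

### A.2. Proof of Theorem 2.2

We first state two lemmas.

**Lemma A.2.** *If $|\Theta|\le L$ with $L\ge2$, and $|\theta|=M$ on $\Theta$, then $R_G(16M^{-2}\log L,\Theta)\le2/L$.*

*Proof.* Reject if $\max_{\theta\in\Theta}\langle Y,\theta\rangle\ge M^2/2$. The Gaussian tail bound gives a risk of at most $(L+1)e^{-tM^2/8}=(L+1)/L^2$. ∎

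For an integer $2\le d\le q$, let $\mathcal H$ be the space of polynomials on $\mathbb F^l$ with degree less than $d$ in each variable. For $Z\subset\mathbb F^l$, let $\operatorname{rk}(Z)$ be the dimension of the space of restrictions of $\mathcal H$ to $Z$. Put $\gamma=\log d/\log q$.

**Lemma A.3.** *Every $Z\subset\mathbb F^l$ satisfies $|Z|\le\operatorname{rk}(Z)^{1/\gamma}$.*

*Proof.* See Section B.2.

The theorem follows from a finite-sample statement.

**Proposition A.1.** *Let $k\ge1$, $l\ge2$, $2\le d\le q$, $p\ge q^{k+l}$ and $r=(ld)^k$. There is a set $\Theta$ of at most $q^{nr+1}$ vectors, each with $|\theta|^2=q^k$, such that*
$$R(n,\Theta;\mathcal P_{\rm cov})\ge1-n(nr)^{1/\gamma}q^{-l}-q^{-1}.$$

*Proof.* **Step 1: the distributions.** Write $z=(s,y)\in\mathbb F^k\times\mathbb F^l$. For each observation, draw independently a uniform matrix $H\in\mathbb F^{l\times k}$, a uniform vector $c\in\mathbb F^l$, and a uniform affine function $a$ on $\mathbb F^{k+l}$. Put
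$$V=\{(s,Hs+c):s\in\mathbb F^k\}.$$
For a function $f:\mathbb F^{k+l}\to\mathbb F$, define two laws by
$$P_f:\ x(z)=q^{l/2}\chi(f(z))\,1_V(z),\qquad P'_f:\ x(z)=q^{l/2}\chi(f(z)+a(z))\,1_V(z).$$

Each point lies in $V$ with probability $q^{-l}$. So $P_f$ has mean $\theta_f=q^{-l/2}\chi(f)$, and $|\theta_f|^2=q^k$. By (F1), the vectors $Hs+c$, $s\in\mathbb F^k$, are uniform and pairwise independent. Hence, for any real vector $u$,
$$\operatorname{var}_{P_f}\langle u,\mathbf x\rangle\le q^l\sum_s\mathrm E\,u(s,Hs+c)^2=|u|^2 .$$
The signs $\chi(a(z))$ are fair and pairwise independent. So $P'_f$ has mean zero and identity covariance. Both laws belong to $\mathcal P_{\rm cov}$.

**Step 2: separating the subspaces.** Let $\mathcal F$ be the space of polynomial functions on $\mathbb F^{k+l}$ of total degree at most $l(d-1)+1$. Since $l\ge2$, this degree is at most $ld-1$. Polynomials of such degree, restricted to an affine image of $\mathbb F^k$, form a space of dimension at most $r$.

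Fix $i$ and put
$$Z_i=\bigcup_{j\ne i}\{(H_j-H_i)s+c_j:s\in\mathbb F^k\}\subset\mathbb F^l .$$
Then $\operatorname{rk}(Z_i)\le nr$. Let $\bar Z_i$ be the common zero set of all elements of $\mathcal H$ that vanish on $Z_i$. An element of $\mathcal H$ vanishes on $Z_i$ exactly when it vanishes on $\bar Z_i$, so the two sets have the same rank. Lemma A.3 gives $|\bar Z_i|\le(nr)^{1/\gamma}$.

The vector $c_i$ is uniform and independent of $\bar Z_i$. Therefore the event $E_1=\{c_i\notin\bar Z_i\text{ for all }i\}$ fails with probability at most $n(nr)^{1/\gamma}q^{-l}$.

On $E_1$, choose $h_i\in\mathcal H$ that vanishes on $Z_i$ and has $h_i(c_i)=1$. Set $g_i(s,y)=h_i(y-H_is)$. Then $g_i$ has total degree at most $l(d-1)$, and
$$g_i=1\ \text{ on }V_i,\qquad g_i=0\ \text{ on }V_j\ \ (j\ne i).\tag{A.1}$$
Consequently, for any affine $a_1,\dots,a_n$, the function $\sum_ia_ig_i$ belongs to $\mathcal F$ and equals $a_i$ on $V_i$ for every $i$.

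**Step 3: reducing the set of alternatives.** The restrictions of $\mathcal F$ to $\bigcup_iV_i$ form a space $W$ of dimension at most $nr$. Let $\mathcal G$ be the span of $nr+1$ independent uniform elements of $\mathcal F$. Their restrictions are independent and uniform in $W$. A union bound over the at most $q^{nr}$ hyperplanes of $W$ shows that they fail to span $W$ with probability at most $1/q$.

By Fubini's theorem, we can fix a nonrandom $\mathcal G$ for which the event
$$E_2=\{\mathcal G\text{ restricts onto }W\}$$
fails with probability at most $1/q$ over $V_1,\dots,V_n$. Put $\Theta=\{\theta_f:f\in\mathcal G\}$.

**Step 4: the two mixtures.** Draw $f$ uniformly from $\mathcal G$, and then draw $n$ i.i.d. observations from $P_f$, or from $P'_f$. Condition on all $(H_i,c_i,a_i)$, which are independent of $f$.

On $E_1\cap E_2$ there is a $g\in\mathcal G$, depending only on these variables, with $g=a_i$ on $V_i$ for all $i$. The null sample generated by $f$ is then the alternative sample generated by $f+g$. Since $f+g$ is uniform on $\mathcal G$, the two conditional laws are equal. The mixtures are therefore within total variation distance $\Pr\{(E_1\cap E_2)^c\}$, and (F3) applies. ∎

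By Lemma A.2, the set in Proposition A.1 has $R_G(t_*,\Theta)\le2/q$, where
$$t_*=16(nr+1)q^{-k}\log q .$$

*Proof of (i).* The function $\gamma_0\mapsto\frac12(1-\gamma_0)(1-\alpha-\alpha/\gamma_0)$ has supremum $e(\alpha)$ on $(0,1)$. The supremum is attained at $\gamma_0=\sqrt{\alpha/(1-\alpha)}$ if $\alpha>0$, and approached as $\gamma_0\to0$ if $\alpha=0$. So we can fix $\gamma_0\in(0,1)$ and a positive rational $\kappa=k/(k+l)$ with
$$2\kappa<1-\alpha-\alpha/\gamma_0,\qquad\kappa(1-\gamma_0)>e(\alpha)-\eta .$$
In particular $l>k\ge1$.

Let $q$ be the largest power of $2$ with $q^{k+l}\le p$, and let $d=\lceil q^{\gamma_0}\rceil$. Then $\gamma\to\gamma_0$ and $r=p^{\kappa\gamma_0+o(1)}$. Hence
$$n(nr)^{1/\gamma}q^{-l}=p^{\alpha+\alpha/\gamma_0+2\kappa-1+o(1)}\to0,\qquad t_*=n\,p^{-\kappa(1-\gamma_0)+o(1)} .$$

*Proof of (ii).* Put $v=\sqrt{\log p\,\log\log p}$, and take $q$ to be the power of $2$ in $[e^v,2e^v)$. Set
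$$k=1,\qquad l=\lfloor\log p/\log q\rfloor-1,\qquad d=\lfloor q/\log^3p\rfloor .$$
For large $p$ we have $r=ld\le q$ and $q^l\ge p/q^2$. Also $t_*\le32n/\log^2p\le n/\log p$.

Next, $1/\gamma-1=\log(q/d)/\log d=O(\log\log p/v)$ and $nq\le p$. It follows that $(nr)^{1/\gamma}\le ne^{O(v)}$. Thus $n(nr)^{1/\gamma}q^{-l}\le n^2e^{O(v)}/p$, which tends to zero if $C$ is large enough. ∎

### A.3. Proof of Theorem 2.3

**Lemma A.4.** *For each even $w\ge2$ there are $c_w,C_w>0$ with the following property. If $0<\pi\le c_w$ and $|\tau|\le c_w\pi^{1-1/w}$, there are a law $Q$ on $\mathbb R$, with symmetrization $\bar Q$, and symmetric laws $Q_1,Q_0$, such that:*

*(a) $\pi Q+(1-\pi)Q_1$ has the first $w$ moments of $\mathcal N(\tau,1)$;*

*(b) $\pi\bar Q+(1-\pi)Q_0$ has the first $w$ moments of $\mathcal N(0,1)$;*

*(c) $\chi^2(Q_1,Q_0)\le C_w\tau^4$.*

*Proof.* See Section B.3.

Fix an integer $l\ge w$ and put $m=2l-1$. Let $q$ be the largest power of $2$ with $q^m\le p$. Set $\pi=q^{-l}$ and $\tau=c'\pi^{1-1/w}$, where $0<c'\le c_w$ is fixed. Constants below may depend on $w$, $l$ and $c'$.

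**Step 1: the distributions.** For each observation, draw independently:

- a uniform polynomial map $h:\mathbb F^m\to\mathbb F^l$ of degree at most $w-1$;
- a uniform $c\in\mathbb F^l$;
- a uniform polynomial $a:\mathbb F^m\to\mathbb F$ of degree at most $w-1$.

Put $V=\{z:h(z)=c\}$. Given $(h,c,a)$, generate the coordinates independently, using variables $W_z\sim Q$.

- Under $P_f$, let $x(z)=\chi(f(z))W_z$ on $V$, and $x(z)\sim Q_1$ off $V$.
- Under $P'_f$, let $x(z)=\chi(f(z)+a(z))W_z$ on $V$, and $x(z)\sim Q_0$ off $V$.

By (F1), the pairs $(1_V(z),\chi(a(z)))$ are $w$-wise independent. Hence so are the coordinates, under either law. By Lemma A.4 and the symmetry of $Q_1$, both laws lie in $\mathcal P_w$. Their means are $\theta_f=\tau\chi(f)$ and $0$, respectively, and
$$M^2:=|\theta_f|^2=q^m\tau^2=c'^2q^{2l/w-1}.$$

**Step 2: separating the level sets.** Choose an integer $D=D(w,l)$ with
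$$\binom{D+m+1}{m+1}>\binom{D(w-1)+m}{m}.$$
This is possible because the two sides have degrees $m+1$ and $m$ in $D$.

For $i\ne j$, the pair $(h_i,h_j)$ consists of $m+1$ polynomials in $m$ variables. By the choice of $D$, there is a nonzero polynomial $\Phi_{ij}$ of degree at most $D$ with $\Phi_{ij}(h_i,h_j)\equiv0$. Choose it as a function of $(h_i,h_j)$ only.

By (F2), all the values $\Phi_{ij}(c_i,c_j)$ are nonzero with probability at least $1-n^2D/q$. On this event, put
$$g_i(z)=\prod_{j\ne i}\frac{\Phi_{ij}(h_i(z),c_j)}{\Phi_{ij}(c_i,c_j)} .$$
Every factor equals $1$ on $V_i$. The $j$th factor vanishes on $V_j$, because $c_j=h_j(z)$ there. So (A.1) holds, and $\sum_ia_ig_i$ has degree less than $nDw$.

Let $\mathcal G$ be the space of all polynomial functions on $\mathbb F^m$ of total degree less than $nDw$, and put $\Theta=\{\theta_f:f\in\mathcal G\}$. Then $|\Theta|\le L$, where
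$$\log L=(nDw)^m\log q .$$

**Step 3: the two mixtures.** Draw $f$ uniformly from $\mathcal G$. Suppose first that the null uses $Q_1$ in place of $Q_0$. On the event of Step 2, the substitution $f\mapsto f+\sum_ia_ig_i$ shows that the two conditional laws agree, as in Step 4 of Proposition A.1.

Restoring $Q_0$ changes at most $nq^m$ conditionally independent entries. By Lemma A.4(c), the resulting Kullback–Leibler divergence is at most
$$C_wnq^m\tau^4=Cn\,q^{4l/w-2l-1}\le Cn/q .$$
Pinsker's inequality and (F3) give
$$R(n,\Theta;\mathcal P_w)\ge1-n^2D/q-C\sqrt{n/q}.\tag{A.2}$$

**Step 4: choice of $l$.** For (i), take $l=w$. Since $4w^2\ge(2w+1)(2w-1)$, we have $q\ge n^{2w+1}/2$. The bound (A.2) tends to one, and
$$\log L/M^2\le Cn^{2w-1}q^{-1}\log q\to0.\tag{A.3}$$
Lemma A.2 gives $R_G(1,\Theta)\to0$.

For (ii), fix $l$ so large that $(2l/w-1)/(2l-1)>1/w-\eta/2$. Then (A.2) tends to one, $\log L=p^{o(1)}$, and $M^2\ge p^{1/w-\eta/2}$ for large $p$. Apply Lemma A.2 again. ∎

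### A.4. Proof of Theorem 2.4

*Proof of (i).* We use the following result of [16]. Given $n_0\ge C\log(2/\zeta)$ i.i.d. vectors in $\mathbb R^s$ with covariance at most $I_s$, some estimator of the mean has squared error at most $C\{s+\log(2/\zeta)\}/n_0$ with probability at least $1-\zeta$.

Fix an integer $J\ge2$ with $\{(J-1)/(J+1)\}^2>1-\varepsilon$. Split the sample into a pilot group and $J$ main groups, each of size $n_0=\lfloor n/(J+1)\rfloor$. Cut $\{1,\dots,p\}$ into consecutive intervals of length
$$s=\lceil2\log(np)/\log(1/\delta)\rceil=o(n),$$
where the last interval may be shorter.

Apply the cited result to each interval in the pilot group, with $\zeta=1/(np)$. This gives an estimate $\tilde\theta$. For large $n$, with probability at least $1-1/n$, its squared error is at most $J^{-2}$ on every interval. Condition on such a pilot sample.

In main group $j$, delete the intervals whose index is congruent to $j$ modulo $J$. What remains consists of blocks of at most $J-1$ intervals, separated by gaps of length $s$. Stack the $i$th observations of the $J$ groups into one vector $\mathbf x_i'$. Its mean $\theta'$ contains each coordinate of $\theta$ exactly $J-1$ times, and it has $B\le Jp$ blocks.

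Apply Condition 2.3 once at each gap. The law of $(\mathbf x'_i)_{i\le n_0}$ is then within total variation distance $npC_0\delta^s=o(1)$ of the law with the same block marginals and independent blocks. The latter law satisfies Condition 2.1.

Apply Lemma A.1 with sample size $n_0$, with $\theta_0$ the stacked pilot estimate, and with $\rho^2=1/J$ and $\lambda=(1-1/J)n_0$. The corresponding Gaussian precision is $t'=n_0(J-1)/(J+1)$. The Poisson tail bound gives $\xi\le Jp\exp\{-n_0/(2J^2)\}\to0$.

If $Y'\sim\mathcal N(\theta',I/t')$, averaging the $J-1$ copies of each coordinate gives an observation from $\mathcal N(\theta,I_p/t)$. Here $t=(J-1)t'\ge(1-\varepsilon)n$ for large $n$. So every Gaussian test at precision $t$ is a test of $Y'$, and Lemma A.1 applies to it. All error terms are uniform in $P$ and $\Theta$.

*Proof of (ii).* For $\mu>0$, put $b=\sqrt{1+\mu^2/4}$ and $y=\mu/(2b)$. Let $\nu_1$ and $\nu_0$ be the laws on $\{\mu/2-b,\ \mu/2+b\}$ that give the upper point probabilities $(1+y)/2$ and $(1-y)/2$. They have means $\mu$ and $0$, and both have variance one. Their Kullback–Leibler divergence is
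$$K(\mu)=2y\operatorname{artanh}y=2y\operatorname{arsinh}(\mu/2)<\mu^2/2 .$$
By continuity, we can choose $\mu$ and $\varepsilon>0$ with $K(\mu)<c<(1-\varepsilon)\mu^2/2$. Let $L=\lfloor e^{cn}\rfloor$ and $\Theta=\{\mu\mathbf e_j:j\le L\}$, where the $\mathbf e_j$ are coordinate vectors.

In the Gaussian model, reject when $\max_{j\le L}Y_j>\mu'$, where $\sqrt{2c/(1-\varepsilon)}<\mu'<\mu$. Both errors tend to zero.

For the lower bound, take independent coordinates with law $\nu_0$. Under the alternative, one uniformly chosen coordinate $j\le L$ has law $\nu_1$ instead. The likelihood ratio is $\bar\Lambda=L^{-1}\sum_j\Lambda_j$, where the $\Lambda_j$ are i.i.d. with mean one under the null.

Fix $c_1\in(K(\mu),c)$ and put $\Lambda_j'=\Lambda_j1\{\Lambda_j\le e^{c_1n}\}$. The law of large numbers under $\nu_1$ gives $\mathrm E_0\Lambda'_j\to1$. The average of the $\Lambda_j'$ has variance at most $e^{c_1n}/L\to0$. Hence $\mathrm E_0|\bar\Lambda-1|\to0$, and (F3) applies. ∎

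### A.5. Proof of Theorem 3.1

Let $\sigma$ be a bounded random variable with the first $w$ moments of $\mathcal N(0,1)$; Gauss–Hermite quadrature provides one. Use the construction of Section A.3 with $l=w$ and $c'=c_w/\|\sigma\|_\infty$. For observation $i$, first draw an independent copy $\sigma_i$. Then use the laws of Lemma A.4 with $\sigma_i\tau$ in place of $\tau$.

Given $\sigma_i$, the alternative observation has the moments of $\mathcal N(\sigma_i\theta_f,I_p)$ up to order $w$. These are polynomials in $\sigma_i$ of degree at most $w$. So its unconditional moments up to order $w$ are those of $\mathcal N(0,I_p+\theta_f\theta_f^\top)$. The null observation has those of $\mathcal N(0,I_p)$.

Step 3 of Section A.3 holds conditionally on $\sigma_1,\dots,\sigma_n$, with the same bound. This proves (ii).

For (i), reject if $\max_{\theta\in\Theta}|\langle\mathbf x,\theta\rangle|/M>2\sqrt{\log L}$. The size is at most $2/L$. Under the alternative $\theta$, the variable $\langle\mathbf x,\theta\rangle/M$ has law $\mathcal N(0,1+M^2)$. The type II error is therefore at most $2\sqrt{\log L}/M$, which tends to zero by (A.3). ∎

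### A.6. Proof of Theorem 3.2

*Proof of (i).* We combine scalar estimators along a chain, as in [3]. Let $\mathcal B$ be the dual unit ball, so that $\omega=\mathrm E\sup_{u\in\mathcal B}\langle u,Z\rangle$. The majorizing measure theorem [21] gives sets $\mathcal B_j\subset\mathcal B$, with $\mathcal B_0=\{0\}$ and $|\mathcal B_j|\le2^{2^j}$, such that
$$\sup_{u\in\mathcal B}\sum_{j\ge0}2^{j/2}|u-u_j|\le C\omega .$$
Here $u_j$ is a nearest point to $u$ in $\mathcal B_j$.

Let $J$ be the largest $j\ge1$ with $2^{j+5}\le n$, and let $J=0$ if there is none. Then $2^J\ge n/64$. For $1\le j\le J$ and $v\in\mathcal B_j-\mathcal B_{j-1}$, let $\hat m_j(v)$ be the median of $2^{j+5}$ group means of the $\langle v,\mathbf x_i\rangle$. By the Chebyshev and Hoeffding inequalities,
$$|\hat m_j(v)-\langle v,\theta\rangle|\le16|v|\sqrt{2^j/n}$$
except with probability $\exp(-2^{j+2})$. Level $j$ has at most $2^{2^{j+1}}$ vectors, so all these bounds hold with probability at least $7/8$. Markov's inequality gives $|\bar{\mathbf x}-\theta|\le\sqrt{8p/n}$ with probability at least $7/8$.

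Define
$$F(u)=\sum_{j=1}^J\hat m_j(u_j-u_{j-1})+\langle u-u_J,\bar{\mathbf x}\rangle .$$
On the intersection of the two events,
$$\sup_{u\in\mathcal B}|F(u)-\langle u,\theta\rangle|\le C\omega/\sqrt n+C\omega2^{-J/2}\sqrt{p/n}\le C(1+\sqrt{p/n})\,\omega/\sqrt n .$$
A minimizer $\hat\theta$ of $\vartheta\mapsto\sup_{u\in\mathcal B}|F(u)-\langle u,\vartheta\rangle|$ has error at most twice this bound.

Parts (ii) and (iii) use one more lemma.

**Lemma A.5.** *Let $\mathcal G$ be a linear space of functions $\mathbb F^m\to\mathbb F$. For $f\in\mathcal G$, let $P_f\in\mathcal P$ have mean $\theta_f=Mq^{-m/2}\chi(f)$. Suppose the sample is generated using random sets $V_1,\dots,V_n$, whose law does not depend on $f$, and that:*

*(a) given the sets, the law of the sample depends on $f$ only through its values on $\bigcup_iV_i$;*

*(b) with probability at least $7/8$, some $g\in\mathcal G$ vanishes on $\bigcup_iV_i$ but on at most half of $\mathbb F^m$.*

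*Then there is a norm with $\Delta_n(\mathcal P)\ge M/4$ and $\omega^2\le2\log\{2(p+|\mathcal G|)\}$.*

*Proof.* See Section B.4.

*Proof of (ii).* Fix $\gamma_0\in(0,1)$ and a rational $\kappa=k/m\in(0,1)$ with
$$\kappa<1-\alpha/\gamma_0,\qquad\kappa(1-\gamma_0)>(1-\sqrt\alpha)^2-\eta .$$
This is possible with $\gamma_0=\sqrt\alpha$, or with small $\gamma_0$ if $\alpha=0$. Let $q$ be the largest power of $2$ with $q^m\le p$, and put $d=\lceil q^{\gamma_0}\rceil$ and $r=(md)^k$. For large $p$ we have $nr+1\le d^m$ and $md\le q/2$.

Let $\mathcal G$ be any subspace of dimension $nr+1$ of the polynomials on $\mathbb F^m$ with degree less than $d$ in each variable. Use the laws $P_f$ from Step 1 of Proposition A.1, with $l=m-k$; that step is valid for every $l\ge1$.

The restrictions of $\mathcal G$ to $\bigcup_iV_i$ have dimension at most $nr$, so a nonzero $g\in\mathcal G$ vanishes there. By (F2), it vanishes on at most half of $\mathbb F^m$. Lemma A.5 applies with
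$$M^2=q^k=p^{\kappa+o(1)},\qquad\omega^2/n\le p^{\kappa\gamma_0+o(1)},$$
which proves the claim.

*Proof of (iii).* Fix $m\ge3$, and let $q$ be the largest power of $2$ with $q^m\le p$. Choose $\tau>0$ so that $\mathcal N(\tau,1)$ and $\mathcal N(-\tau,1)$ are at total variation distance $1/q$. Then $\tau\ge1/q$. Splitting off the minimum of the two densities gives laws $Q,Q_+,Q_-$ with
$$\mathcal N(\pm\tau,1)=(1-1/q)Q+q^{-1}Q_\pm .$$

For each observation, let $V$ be the zero set of a uniform polynomial $h$ of degree at most $w-1$. Given $V$, draw the coordinates independently, with $x(z)\sim Q_{\chi(f(z))}$ on $V$ and $x(z)\sim Q$ off $V$. By (F1), this law belongs to $\mathcal P^*_w$. Its mean is $\tau\chi(f)$, so $M^2\ge q^{m-2}$.

Let $\mathcal G$ consist of the polynomial functions of total degree at most $n(w-1)$, so that $\log|\mathcal G|\le(nw)^m\log q$. The product $g=\prod_ih_i$ belongs to $\mathcal G$ and vanishes on every $V_i$. If $q\ge4nw$, it is a nonzero polynomial with probability at least $1-n/q\ge7/8$. In that case it vanishes on at most half of $\mathbb F^m$, by (F2). Lemma A.5 gives
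$$\frac{n\,\Delta_n(\mathcal P_w^*)^2}{\omega^2}\ge c_{m,w}\,\frac{p^{1-2/m}}{n^{m-1}\log p}.$$
Take $m=3$ when $p\ge n^{6+\varepsilon}$, and take $m$ large when $n=p^{o(1)}$. In both cases $q\ge4nw$ eventually. ∎

## B. Assisted Lemmas

### B.1. Proof of Lemma A.1

By translation we may assume $\theta_0=0$. Extend the sample to an infinite i.i.d. sequence, and let $N_1,\dots,N_B$ be independent $\mathrm{Poisson}(\lambda)$ variables. For a function $g$, let $G(\vartheta)$ be its mean under $\mathcal N(\vartheta,I_p/t)$, and define
$$T_g=\Big[\prod_{b=1}^B\prod_{i=1}^{N_b}\big(1+\lambda^{-1}\langle\mathbf x_i^b,\nabla_b\rangle\big)G\Big](0),$$
where $\nabla_b$ is the gradient in block $b$. The map $g\mapsto T_g$ is linear, and $T_1=1$. We claim that
$$\mathrm ET_g^2\le\mathrm Eg(Y)^2\qquad\text{for bounded measurable }g.\tag{B.1}$$

First take $g_u(y)=\exp\{\langle u,y\rangle-|u|^2/(2t)\}$. Then $G(\vartheta)=e^{\langle u,\vartheta\rangle}$ and
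$$T_{g_u}=\prod_b\prod_{i\le N_b}\big(1+\langle u^b,\mathbf x_i^b\rangle/\lambda\big).$$
Let $S$ be the block-diagonal matrix with blocks $\mathrm E\,\mathbf x^b\mathbf x^{b\top}$. The assumptions give $0\preceq S\preceq(1+\rho^2)I$, so $S/\lambda\preceq I/t$. Independence of the blocks and the Poisson generating function give
$$\mathrm E\,T_{g_u}T_{g_v}=e^{\langle u+v,\theta\rangle+u^\top Sv/\lambda},\qquad\mathrm E\,g_u(Y)g_v(Y)=e^{\langle u+v,\theta\rangle+\langle u,v\rangle/t}.$$
The second kernel minus the first equals
$$e^{\langle u+v,\theta\rangle}\,e^{u^\top Sv/\lambda}\,\big\{e^{u^\top(I/t-S/\lambda)v}-1\big\}.$$
Each of the three factors is a positive semidefinite kernel. Their product is positive semidefinite by Schur's theorem. This proves the inequality in (B.1) on the linear span of the $g_u$.

That span is dense in $L^2(\mathcal N(\theta,I_p/t))$. Each partial derivative of $G$ at $0$ is a continuous linear functional of $g$ on this space, since it is the inner product of $g$ with a polynomial times a Gaussian likelihood ratio. For given data and counts, $T_g$ involves finitely many derivatives. So $L^2$ convergence of the functions implies pointwise convergence of the statistics, and Fatou's lemma gives (B.1).

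Put $T=T_\phi$. Applying (B.1) to $\phi$ and to $1-\phi$ gives
$$\mathrm ET^2\le\mathrm E\phi(Y),\qquad\mathrm E(1-T)^2\le\mathrm E\{1-\phi(Y)\}.$$
Let $\Psi(s)=s^2/\{s^2+(1-s)^2\}$. The denominator is at least $1/2$, so $\Psi(s)\le2s^2$ and $1-\Psi(s)\le2(1-s)^2$.

Define $\psi=\Psi(T)$ if $\max_bN_b\le n$, and $\psi=0$ otherwise. This test uses only $n$ observations, and it differs from $\Psi(T)$ with probability at most $\xi$. ∎

### B.2. Proof of Lemma A.3

We use induction on $l$; the case $l=0$ is trivial. For $0\le j<q$, let $Z_j\subset\mathbb F^{l-1}$ be the set of $y$ whose fibre $\{s:(y,s)\in Z\}$ has more than $j$ points. These sets decrease in $j$, and $|Z|=\sum_j|Z_j|$. Put $r_j=\operatorname{rk}(Z_j)$ and $r_q=0$. The sequence $r_j$ is nonincreasing.

For each $j<d$, choose $r_j$ polynomials $u_{j,i}(y)$, of degree less than $d$ in each variable, that are linearly independent on $Z_j$. We claim that the functions $u_{j,i}(y)s^j$ are linearly independent on $Z$.

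Suppose that a combination $\sum_{j\le J}U_j(y)s^j$ vanishes on $Z$, where $U_J$ is a nontrivial combination of the $u_{J,i}$. For $y\in Z_J$, this polynomial in $s$ has more than $J$ roots. Hence $U_J$ vanishes on $Z_J$, a contradiction. It follows that $\operatorname{rk}(Z)\ge\sum_{j<d}r_j$.

By induction, $|Z|^\gamma$ is at most the $\ell_{1/\gamma}$ norm of $(r_0,\dots,r_{q-1})$. This vector is the sum over $1\le j\le q$ of $r_{j-1}-r_j$ times the indicator of the first $j$ entries. For $j\le q$ we have $j^\gamma\le\min(j,d)$. The triangle inequality therefore gives
$$|Z|^\gamma\le\sum_{j=1}^q(r_{j-1}-r_j)j^\gamma\le\sum_{j=1}^q(r_{j-1}-r_j)\min(j,d)=\sum_{j<d}r_j\le\operatorname{rk}(Z).$$
∎

### B.3. Proof of Lemma A.4

Let $\nu=\mathcal N(0,1)$, and let $\mu_j(\tau)$ be the $j$th moment of $\mathcal N(\tau,1)$. For $|\tau|\le1$ and $j\le w$,
$$|\mu_j(\tau)|\le C|\tau|\ \ (j\text{ odd}),\qquad|\mu_j(\tau)-\mu_j(0)|\le C\tau^2\ \ (j\text{ even}).$$

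The monomials $1,z,\dots,z^w$ are linearly independent in $L^2([-1,1],\nu)$. Let $b_0,\dots,b_w$ be the dual basis in their span, extended by zero outside $[-1,1]$. Each $b_j$ is bounded and has the parity of $j$.

There is therefore an $\epsilon>0$ such that, for $\zeta\in[-\epsilon,\epsilon]^w$,
$$\nu_\zeta=\Big(1+\sum_{j=1}^w\zeta_jb_j\Big)\nu$$
is a probability law whose density with respect to $\nu$ lies in $[1/2,3/2]$. Its $j$th moment is $\mu_j(0)+\zeta_j$. It is symmetric if $\zeta_j=0$ for all odd $j$.

Take constants $0<c_w\le c_1\le1/2$, and put $S=(c_1/\pi)^{1/w}\ge1$. Let $Q$ be the law of $SW$, where $W\sim\nu_\zeta$ with
$$\zeta_j=\frac{\mu_j(\tau)}{\pi S^j}\ \ (j\text{ odd}),\qquad\zeta_j=0\ \ (j\text{ even}).$$
For $i\in\{0,1\}$, let $Q_i=\nu_{\zeta^{(i)}}$ with
$$\zeta^{(i)}_j=0\ \ (j\text{ odd}),\qquad\zeta_j^{(i)}=\frac{\mu_j(i\tau)-\pi S^j\mu_j(0)}{1-\pi}-\mu_j(0)\ \ (j\text{ even}).$$

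We have $|\zeta^{(i)}_j|\le Cc_1$ and $|\zeta_j|\le Cc_wc_1^{-1/w}$. Both are at most $\epsilon$ if we choose first $c_1$ and then $c_w$ small enough. Properties (a) and (b) hold by construction. Finally, $|\zeta_j^{(1)}-\zeta_j^{(0)}|\le C\tau^2$ and the densities are at least $1/2$, which gives (c). ∎

### B.4. Proof of Lemma A.5

Define
$$\|v\|=\max\Big\{\max_j|v_j|,\ \max_{f\in\mathcal G}|\langle v,\theta_f\rangle|/M\Big\}.$$
This is a maximum over at most $p+|\mathcal G|$ unit vectors and their negatives. The bound on $\omega$ is the standard bound for a Gaussian maximum.

On the event in (b), the average over $c\in\mathbb F$ of $q^{-m}\sum_z\chi(cg(z))$ equals the fraction of zeros of $g$, which is at most $1/2$. Choose $c$ for which this quantity is at most $1/2$, and put $g'=cg$. This choice depends only on the sets $V_i$. For every $f\in\mathcal G$,
$$\|\theta_f-\theta_{f+g'}\|\ge\langle\theta_f-\theta_{f+g'},\theta_f\rangle/M\ge M/2 .$$

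Draw $f$ uniformly from $\mathcal G$. Given the sets, $f+g'$ is also uniform, and by (a) it gives the same law of the sample as $f$. So for any estimator, the events
$$\{\|\hat\theta-\theta_f\|<M/4\}\qquad\text{and}\qquad\{\|\hat\theta-\theta_{f+g'}\|<M/4\}$$
have the same conditional probability. They are disjoint, so each has conditional probability at most $1/2$.

Therefore $\Pr(\|\hat\theta-\theta_f\|\ge M/4)\ge7/16>1/4$, and the same holds for some fixed $f$. This proves $\Delta_n(\mathcal P)\ge M/4$. ∎
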